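# APPROXIMATION RATIOS OF THE LOVÁSZ–SCHRIJVER RELAXATIONS FOR MAX-CUT, WITH AND WITHOUT VARIABLES FOR THE NONEDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph $G$ on $n$ nodes, the Lovász–Schrijver procedure can be applied to the metric polytope of $G$, or to the metric polytope of $K_n$ followed by a projection. Laurent [*SIAM J. Optim.,* 12 (2001), pp. 345–375] asked whether the two constructions agree. We show that they do not, and that they approximate max-cut with nonnegative weights very differently. After $k$ iterations of the first construction, the worst-case ratio is $\frac12+\Theta(\log\log R/\log R)$ whenever $R=n/(k+1)$ is large. This holds for every operator from the weakest linear one to the strongest semidefinite one. In the second construction, $k$ linear iterations ($2\le k\le n$) already give the ratio $\frac12+\Omega(\log k/\log n)$. Thus a constant advantage over a random cut takes $\Omega(n)$ semidefinite iterations in the first construction, and only $n^\alpha$ linear iterations in the second, for any fixed $\alpha>0$. We also answer two questions of Laurent about the number of iterations needed to reach the cut polytope. In the first construction, deleting one edge can raise this number from $1$ to more than $n/60$. For $K_7$, positive semidefiniteness lowers it from $3$ to $2$.

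**Key words.** lift-and-project, cut polytope, metric polytope, semidefinite relaxation, integrality gap

**AMS subject classifications.** 05C50, 52B12, 68W25, 90C22, 90C27

## 1. Introduction.

The procedure of Lovász and Schrijver (LS) [19] strengthens a relaxation $K$ of a binary program by multiplying valid inequalities in pairs, linearizing the products, and projecting back. Its variants $N$, $N'$, $N_+$, $N'_+$ differ in which products are allowed and in whether the matrix of linearized products must be positive semidefinite. The weakest related operator, $N_0$, uses the disjunctions of Balas, Ceria, and Cornuéjols [3]. The strongest variant, denoted here by $N_*$, imposes positive semidefiniteness and multiplies any two inequalities derived so far.

Laurent [18] applied the procedure to max-cut in two ways. For an operator $\nu$, the relaxation $\nu^k(\mathrm{MET}(G))$ starts from the circuit inequalities of $G$ and has one variable for each edge. The relaxation $\nu^k(G)$ starts from the triangle inequalities on all pairs of nodes and discards the nonedges only at the end. The second is contained in the first, and $N_+(G)$ is contained in the relaxation of Goemans and Williamson [14]. Laurent left open whether the two constructions coincide. She also left open whether the *index* of $G$, the number of iterations leading from $\mathrm{MET}(G)$ to the cut polytope, can increase when an edge is deleted, and whether it is ever smaller for $N_+$ than for $N$.

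For nonnegative weights, a random cut achieves the ratio $\frac12$, and Poljak and Tuza [23] showed that the metric polytope is asymptotically no better. Schoenebeck, Trevisan, and Tulsiani [24] proved that the ratio is still at most $\frac12+\epsilon$ after $\Omega_\epsilon(n)$ iterations of $N$, for a formulation with one variable for each node and each edge. For the Sherali–Adams hierarchy, the same bound holds at level $n^{\alpha}$ for some $\alpha=\alpha(\epsilon)>0$ [9]. Conversely, following work of O'Donnell and Schramm [22], Hopkins, Schramm, and Trevisan [17] proved that level $n^\alpha$ of that hierarchy beats $\frac12$ by a constant for every $\alpha>0$.

In this paper we determine how much $\nu^k(\mathrm{MET}(G))$ gains over a random cut. If $R:=n/(k+1)$ exceeds an absolute constant, its worst-case ratio on graphs with $n$ nodes and nonnegative weights is

$$\frac12+\Theta\left(\frac{\log\log R}{\log R}\right)$$

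for each of the six operators (Theorem 4.4). Up to constant factors in the second term, $k$ iterations on $n$ nodes are worth as much as the metric polytope on $n/(k+1)$ nodes. Neither positive semidefiniteness nor the stronger multiplication rules change this. The integrality gap for $N_*$ does not follow from the usual degree arguments, which reach only logarithmically many iterations because the degree may double at each step (cf. [15]). Linearly many iterations remain necessary even if variables are added for any $o(n)$ nonedges, whereas $n-1$ additional variables give the Goemans–Williamson ratio in one iteration of $N_+$.

The relaxations $\nu^k(G)$ behave differently, already in the linear case. For $2\le k\le n$, if $N_0^k(G)$ claims a fraction $1-\epsilon$ of the total weight, then some cut has a fraction at least

$$1-17\sqrt{\epsilon\log n/\log k}$$

(Theorem 5.1). Hence the ratio after $n^\alpha$ iterations is at least $\frac12+\alpha/2500$ for $0<\alpha\le1$. This gives the result of [17] with a linear dependence on $\alpha$. It also shows that the need for linearly many LS iterations in [24] comes from the choice of variables.

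Finally, we answer the two questions on the index. There is a subdivision of $K_5$ on $n$ nodes, for arbitrarily large $n$, whose index exceeds $n/60$ for all six operators and drops to $1$ when one edge is added. The graph $K_7$ has $N_+$-index $2$ and $N$-index $3$.

The paper is organized as follows. Section 2 defines the relaxations. In section 3 we show that, for locally sparse graphs, the iterates of $\mathrm{MET}(G)$ contain a large box. Section 4 gives the matching rounding procedure. Section 5 treats the relaxations $N_0^k(G)$, and section 6 treats the index. A probabilistic construction is delayed until section 7. Logarithms are natural, and constants have not been optimized.

## 2. The LS procedure and the cut polytope.

**2.1. The operators.** Let $E$ be a finite set and $Q:=[-1,1]^E$. We identify an affine function $a(x)=a_0+\sum_{e\in E}a_ex_e$ with its coefficient vector. For a compact convex set $K\subseteq Q$, let $K^*$ be the cone of affine functions that are nonnegative on $K$.

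Given compact convex sets $K_1\subseteq K_2\subseteq Q$, let $N(K_1,K_2)$ consist of the points $x$ for which $(1,x)$ is the $0$th column of a symmetric matrix $Y$, indexed by $\{0\}\cup E$, with unit diagonal and

$$a^TYb\ge0\qquad\text{for all }a\in K_1^*,\ b\in K_2^*. \tag{2.1}$$

Requiring also $Y\succeq0$ gives $N_+(K_1,K_2)$. Set

$$N(K):=N(K,Q),\qquad N_+(K):=N_+(K,Q),\qquad N_*(K):=N_+(K,K),$$

$$N_0(K):=\bigcap_{e\in E}\mathrm{conv}(K\cap\{x\mid x_e=\pm1\}).$$

These four operators are iterated by composition. The remaining two keep the initial set as their second argument: $(N')^k(K):=N((N')^{k-1}(K),K)$, and likewise for $N'_+$. Throughout, $\nu$ denotes any of the six operators and $\nu^0(K):=K$. The constructions are monotone in each argument, and $N(K)\subseteq N_0(K)$ [19]. Hence

$$N_*^k(K)\subseteq\nu^k(K)\subseteq N_0^k(K). \tag{2.2}$$

If $x\in N_0^k(K)$, $k\ge1$, and $e\in E$, then $x$ is the mean of a random point of $N_0^{k-1}(K)$ that takes at most two values and has $e$th coordinate $\pm1$. Passing to this random point is called *fixing* $e$. Coordinates of $x$ that already equal $\pm1$ do not change.

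**2.2. Relaxations of the cut polytope.** Let $G=(V,E)$ be a simple graph on $n$ nodes. A *cut vector* of $F\subseteq E$ is a vector $(z_uz_v)_{uv\in F}$ with $z\in\{\pm1\}^V$. Equivalently, it is a sign vector whose product over every circuit in $F$ is $1$. The cut polytope $\mathrm{CUT}(G)$ is the convex hull of the cut vectors of $E$. The metric polytope $\mathrm{MET}(G)$ consists of the points $x\in Q$ satisfying

$$\sum_{e\in C}(1-\sigma_ex_e)\ge2 \tag{2.3}$$

for every circuit $C$ and every $\sigma\in\{\pm1\}^C$ with product $-1$. It equals $\mathrm{CUT}(G)$ exactly when $G$ has no $K_5$-minor [5], and it is the projection of $\mathrm{MET}(K_n)$ on $\mathbf R^E$ [4]. As in [18], $\nu^k(G)$ denotes the projection of $\nu^k(\mathrm{MET}(K_n))$ on $\mathbf R^E$.

Edge weights $w$ are always nonnegative and sum to $1$. Set

$$\mathrm{val}(x):=\sum_{e\in E}w_e\frac{1-x_e}{2},\qquad \mathrm{val}(K):=\max_{x\in K}\mathrm{val}(x),\qquad \mathrm{mc}(G):=\mathrm{val}(\mathrm{CUT}(G)).$$

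Thus $\mathrm{mc}(G)\ge\frac12$. Let $\gamma_\nu(n,k)$ be the infimum of $\mathrm{mc}(G)/\mathrm{val}(\nu^k(\mathrm{MET}(G)))$ over all weighted graphs on $n$ nodes. Define $\gamma^\pi_\nu(n,k)$ in the same way using $\nu^k(G)$.

## 3. Boxes contained in the iterates of $\mathrm{MET}(G)$.

Let $\frac12\le\rho<1$. For $F\subseteq E$ and $\sigma\in\{\pm1\}^F$, define the box

$$B_\rho(F,\sigma):=\{x\in Q\mid x_e=\sigma_e\ (e\in F),\ \ |x_e|\le\rho\ (e\notin F)\}.$$

**3.1. One iteration.** If a point stays in $K$ when any one of its fractional coordinates is set to $\pm1$, then it belongs to $N_+(K)$ [10, 13]. The matrix certifying this also works for $N_*$, provided three coordinates can be set and the others are free to move in a box.

LEMMA 3.1. *Let $K\subseteq Q$ be compact and convex. Suppose that $B_\rho(F\cup U,(\sigma,\tau))\subseteq K$ for all $U\subseteq E\setminus F$ with $|U|\le3$ and all $\tau\in\{\pm1\}^U$. Then $B_\rho(F,\sigma)\subseteq N_*(K)$.*

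*Proof.* Let $x\in B_\rho(F,\sigma)$. After reflecting coordinates, we may assume $x_e\ge0$ for $e\notin F$. The matrix

$$Y:=(1,x)(1,x)^T+\mathrm{Diag}\big(0,(1-x_e^2)_{e\in E}\big)$$

is positive semidefinite and has unit diagonal. For $a,b\in K^*$,

$$a^TYb=a(x)b(x)+\sum_{e\notin F}a_eb_e(1-x_e^2).$$

The negative terms of the sum are indexed by

$$S:=\{e\notin F\mid a_e>0>b_e\},\qquad T:=\{e\notin F\mid b_e>0>a_e\}.$$

For $e\in S$, set $A_e:=a_e(1+x_e)$ and $B_e:=|b_e|(1-x_e)$. For $e\in T$, set $A_e:=|a_e|(1-x_e)$ and $B_e:=b_e(1+x_e)$. It suffices to show that $\sum_{e\in S\cup T}A_eB_e\le a(x)b(x)$.

Let $A$ be the sum of the two largest $A_e$ with $e\in T$, and let $B$ be the sum of the two largest $B_e$ with $e\in S$; missing terms count as $0$. Suppose $S\ne\emptyset$, and let $f\in S$ maximize $B_e$. Then $B_f\le B$ and $B_e\le B/2$ for $e\in S\setminus\{f\}$, so

$$\sum_{e\in S}A_eB_e\le B\Big(A_f+\frac12\sum_{e\in S\setminus\{f\}}A_e\Big).$$

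Change $x$ by setting coordinate $f$ to $-1$, the other coordinates in $S$ to $-\rho$, and the at most two coordinates defining $A$ to $1$. The new point lies in $K$, so $a$ is nonnegative there. As $x_e+\rho\ge(1+x_e)/2$, this gives

$$A_f+\frac12\sum_{e\in S\setminus\{f\}}A_e\le a(x)-A.$$

Hence $A\le a(x)$ and $\sum_{e\in S}A_eB_e\le B(a(x)-A)$. Both statements also hold when $S=\emptyset$, by changing only the coordinates defining $A$. Symmetrically, $B\le b(x)$ and $\sum_{e\in T}A_eB_e\le A(b(x)-B)$. Therefore

$$a(x)b(x)-\sum_{e\in S\cup T}A_eB_e\ge(a(x)-A)(b(x)-B)+AB\ge0.\qquad\square$$

COROLLARY 3.2. *Suppose that $G$ has finite girth $g\ge3k+4$, and set $\rho:=1-2/(g-3k)$. Then $[-\rho,\rho]^E\subseteq N_*^k(\mathrm{MET}(G))$.*

*Proof.* If $|F|\le3k$, every circuit has at least $g-3k$ edges outside $F$. On $B_\rho(F,\sigma)$, each of them contributes at least $1-\rho$ to (2.3). Thus $B_\rho(F,\sigma)\subseteq\mathrm{MET}(G)$. By Lemma 3.1 and downward induction on $j$, we have $B_\rho(F,\sigma)\subseteq N_*^{k-j}(\mathrm{MET}(G))$ whenever $|F|\le3j$. Take $j=0$. □

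**3.2. Locally sparse graphs.** To go beyond the girth, we set additional coordinates to $\pm1$ whenever too few edges of some subgraph remain free. Closure operations of this kind are used in [1, 7]. Let $\beta(F)$ denote the dimension of the cycle space of $(V,F)$, so that $|F|-\beta(F)$ is the rank of $F$ in the graphic matroid. The next lemma allows us to set the additional coordinates without changing their means.

LEMMA 3.3. *Let $A\subseteq A'\subseteq E$ and $q\ge2$, and suppose that*

$$q\,(\beta(A\cup D)-\beta(A))\le|D|\qquad\text{for all }D\subseteq A'\setminus A.$$

*If $y\in\mathbf R^{A'}$ restricts to a cut vector of $A$ and $|y_e|\le1-2/q$ for $e\in A'\setminus A$, then $y$ is a convex combination of cut vectors of $A'$.*

*Proof.* In the graphic matroid with $A$ contracted, every $D\subseteq A'\setminus A$ has rank at least $(1-1/q)|D|$. The independent set polytope of a matroid is described by nonnegativity and the rank inequalities [12]. Hence there is a random independent set $I\subseteq A'\setminus A$ containing each edge of $A'\setminus A$ with probability $1-1/q$. No circuit of $A\cup I$ meets $I$. Thus any signs on $I$, together with the values of $y$ on $A$, extend to a cut vector of $A'$.

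Given $c\in\mathbf R^{A'\setminus A}$, choose such a cut vector $\sigma$ with $c_e\sigma_e=|c_e|$ on $I$. Then

$$\mathbf E\sum_ec_e\sigma_e\ge\Big(1-\frac2q\Big)\sum_e|c_e|\ge\sum_ec_ey_e.$$

So no hyperplane separates $y$ from the cut vectors of $A'$ that agree with $y$ on $A$. □

Call $G$ *$(\ell,s)$-sparse* if $\beta(F)\le|F|/(2\ell)$ for every set $F$ of at most $s$ edges.

THEOREM 3.4. *Let $\ell\ge7$ and $k,p\ge0$ be integers, and set*

$$s:=6k+2(\ell+1)p+\ell,\qquad\rho:=1-\frac2{\ell-3}.$$

*Let $G'$ be obtained from an $(\ell,s)$-sparse graph $G$ by adding at most $p$ edges. There is a set $F_0$ of at most $2(\ell+1)p$ edges of $G'$ such that*

$$B_\rho(F_0,\sigma)\subseteq N_*^k(\mathrm{MET}(G'))$$

*for every cut vector $\sigma$ of $F_0$. In particular, for $p=0$ we have $[-\rho,\rho]^E\subseteq N_*^k(\mathrm{MET}(G))$.*

*Proof.* Let $X$ be the set of added edges. Call an edge set $F$ of $G'$ *admissible* if $X\subseteq F$ and $|F|\le s$, and put $\phi(F):=|F|-\ell\beta(F)$. Since $\beta(F)\le\beta(F\setminus X)+p$, every admissible set satisfies

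$$|F|\le2\phi(F)+2\ell p. \tag{3.1}$$

Call an admissible set *closed* if no admissible superset has a smaller value of $\phi$. We prove the following by downward induction on $j=k,\dots,0$:

$$\begin{array}{c}\text{if $F$ is closed, $\phi(F)\le p+3j$, and $\sigma$ is a cut vector of $F$,}\\ \text{then }B_\rho(F,\sigma)\subseteq N_*^{k-j}(\mathrm{MET}(G')).\end{array} \tag{3.2}$$

By (3.1), every such $F$ has $|F|\le s-\ell$.

Let $j=k$, and let $C$ be a circuit. If $C\subseteq F$, then (2.3) holds because $\sigma$ is a cut vector. Otherwise $\beta(F\cup C)>\beta(F)$. If $|C\setminus F|<\ell$, then $F\cup C$ would be admissible with $\phi(F\cup C)<\phi(F)$. So $|C\setminus F|\ge\ell$, and (2.3) holds because $\ell(1-\rho)\ge2$.

Now let $j<k$. By Lemma 3.1, it suffices to show that $N_*^{k-j-1}(\mathrm{MET}(G'))$ contains every $y\in B_\rho(A,(\sigma,\tau))$, where $A=F\cup U$, $|U|\le3$, and $U\cap F=\emptyset$. The set $A$ is admissible. Let $A'$ minimize $\phi$ among its admissible supersets. Then $A'$ is closed and

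$$\phi(A')\le\phi(A)\le p+3(j+1).$$

As $F$ is closed, we have

$$\ell\,(\beta(A\cup D)-\beta(F))\le|D|+3\qquad\text{for all }D\subseteq A'\setminus A. \tag{3.3}$$

Taking $D=\emptyset$ gives $\beta(A)=\beta(F)$. Hence no circuit of $A$ meets $U$, and $(\sigma,\tau)$ is a cut vector of $A$. Since $\beta(A\cup D)-\beta(A)$ is a nonnegative integer, (3.3) also gives $(\ell-3)(\beta(A\cup D)-\beta(A))\le|D|$.

Apply Lemma 3.3 with $q=\ell-3$, leaving the coordinates outside $A'$ unchanged. This writes $y$ as a convex combination of points in boxes $B_\rho(A',\sigma')$, where $\sigma'$ is a cut vector of $A'$. The induction assumption applies to these boxes, and (3.2) follows.

Finally, let $F_0$ minimize $\phi$ among all admissible sets. It is closed and $\phi(F_0)\le\phi(X)\le p$. Apply (3.1), and (3.2) with $j=0$. □

**3.3. Integrality gaps.** We use random graphs of the kind considered in [2, 24]. Since we need explicit parameters, the next proposition is proved in section 7. In this subsection, the edges of $G$ have equal weights.

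PROPOSITION 3.5. *Let $\ell,s\ge1$ be integers, let $d\ge64$, and let $n\ge s(12d^2)^{2\ell}$. There is an $(\ell,s)$-sparse graph $G$ with $n$ nodes and at least $n$ edges such that $\mathrm{mc}(G)\le\frac12+8/\sqrt d$.*

THEOREM 3.6. *Let $n\ge2$, $0\le k<n$, $R:=n/(k+1)$, and $0<\epsilon\le\frac14$. There is a graph $G$ on $n$ nodes with*

$$\mathrm{val}(N_*^k(\mathrm{MET}(G)))\ge1-\epsilon\qquad\text{and}\qquad\mathrm{mc}(G)\le\tfrac12+8R^{-\epsilon/24}.$$

*Proof.* Set $\ell:=\lceil1/\epsilon\rceil+3$, so that $7\le\ell\le2/\epsilon$. Set $d:=R^{1/(6\ell)}\ge R^{\epsilon/12}$. If $d<64$, the bound on $\mathrm{mc}(G)$ exceeds $1$, and a graph with one edge will do.

Otherwise let $s:=6k+\ell\le\ell(k+1)$. Since $\ell\cdot144^\ell\le d^{2\ell}$, we have $s(12d^2)^{2\ell}\le(k+1)d^{6\ell}=n$. Take $G$ from Proposition 3.5. By Theorem 3.4, the relaxation contains $(-\rho,\dots,-\rho)$, whose value is $1-1/(\ell-3)\ge1-\epsilon$. □

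COROLLARY 3.7. *For every $\epsilon>0$ there is $\delta>0$ with the following property. For all large $n$, there is a graph $G$ on $n$ nodes with $\mathrm{mc}(G)\le\frac12+\epsilon$ such that*

$$\mathrm{val}(N_*^{\lfloor\delta n\rfloor}(\mathrm{MET}(G')))\ge1-\epsilon$$

*for every graph $G'$ obtained from $G$ by adding at most $\delta n$ edges of weight $0$.*

*Proof.* Choose $\ell\ge7$ with $1/(\ell-3)\le\epsilon/2$ and $d\ge64$ with $8/\sqrt d\le\epsilon$. Choose $\delta>0$ with $(2\ell+8)\delta<\min(\epsilon/2,(12d^2)^{-2\ell})$. For large $n$, Proposition 3.5 and Theorem 3.4 apply with $k=p=\lfloor\delta n\rfloor$. The point equal to $1$ on $F_0$ and to $-\rho$ elsewhere has value at least $1-1/(\ell-3)-|F_0|/n\ge1-\epsilon$. □

The number of added edges has the best possible order. Indeed, suppose that node $1$ is adjacent to all other nodes of $G'$, and let $Y$ certify $x\in N_+(\mathrm{MET}(G'))$. By [18, Proposition 3.4], $Y_{1i,1j}=x_{ij}$ for every edge $ij$ not containing $1$. So the principal submatrix of $Y$ indexed by $0,12,\dots,1n$ is a feasible solution of the Goemans–Williamson relaxation with value $\mathrm{val}(x)$.

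## 4. The approximation ratio of the iterates of $\mathrm{MET}(G)$.

We now prove a converse to Theorem 3.6, using only the weakest operator.

THEOREM 4.1. *Let $G$ be a weighted graph on $n$ nodes, $0\le k<n$, $R:=n/(k+1)$, and $0<\epsilon\le1$. If $\mathrm{val}(N_0^k(\mathrm{MET}(G)))\ge1-\epsilon$, then*

$$2\,\mathrm{mc}(G)-1\ge\left(\frac{16R}{\epsilon^2}\right)^{-80\epsilon}-81\epsilon.$$

We first fix edges until every node is either close to the fixed part of the graph or close to few other nodes. Conditioning guided by a potential function is the idea behind [6], and it is used in [20] to make an instance behave like a smaller one. Here only edges of $G$ can be fixed, so we work with path lengths in place of correlations. We then round with the random partition of [8], analyzed as in [21].

**4.1. Fixing edges.** Set

$$r:=\lceil1/\epsilon\rceil,\qquad h:=\tfrac1{20},\qquad M:=4r^2R.$$

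For $x\in\mathrm{MET}(G)$, put $\lambda_e:=(1-|x_e|)/2$. Let $d_x$ be the shortest path distance for the edge lengths $\lambda_e+1/r$, and let $D_x(u,\theta):=\{v\mid d_x(u,v)\le\theta\}$.

A *hub* is a subgraph $(S,F)$ of $G$, possibly empty, such that every path of $G$ joining two different components of $(S,F)$ has more than $r$ edges. A node $u$ is *heavy* for $x$ and $(S,F)$ if

$$d_x(u,S)\ge7h\qquad\text{and}\qquad|D_x(u,3h)|>M.$$

The distance to an empty or unreachable set is infinite.

LEMMA 4.2. *Let $x^0\in N_0^k(\mathrm{MET}(G))$. There are a random point $x\in\mathrm{MET}(G)$ with mean $x^0$ and a random hub $(S,F)$ such that $x_e=\pm1$ for all $e\in F$ and, with probability at least $1-\epsilon$, no node is heavy.*

*Proof.* Start with $x=x^0$ and the empty hub, and set $t:=\lfloor k/r\rfloor+1\ge(k+1)/r$. As long as there is a heavy node $u$ and fewer than $t$ rounds have been performed, perform the following round:

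- (i) Add $u$ to $S$.
- (ii) While some path with at most $r$ edges joins two components of $(S,F)$, add this path to $(S,F)$.
- (iii) Fix the new edges of $F$, one at a time.

Step (i) creates one component, and each path added in step (ii) lowers the number of components. So at most $t-1$ paths are added in all, and at most $r(t-1)\le k$ edges are fixed. The process is therefore well defined, and it preserves the mean of $x$.

Consider the potential

$$\Phi(x,S):=\sum_{v\in V}\max(0,\,4h-d_x(v,S)),$$

which lies between $0$ and $4hn$. For fixed $S$, each finite distance $d_x(v,S)$ is a minimum of concave functions of $x$. Thus $\Phi$ is convex in $x$, and step (iii) does not decrease its expectation. Enlarging $S$ does not decrease any term of $\Phi$. In step (i), each node of $D_x(u,3h)$ contributes $0$ before the step and at least $h$ after it.

Hence each round raises the conditional expectation of $\Phi$ by at least $hM$, and the expected number of rounds is at most $4n/M$. A heavy node can remain only if $t$ rounds are performed. This has probability at most $4n/(Mt)\le1/r\le\epsilon$. □

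**4.2. Rounding.** For $\mu\ge0$, set $\psi(\mu):=M^{-40\mu}-40\mu$. This function is convex, decreasing, and at most $1$.

LEMMA 4.3. *Let $x\in\mathrm{MET}(G)$, and let $(S,F)$ be a hub such that $x_e=\pm1$ on $F$ and no node is heavy. There is a random $z\in\{\pm1\}^V$ such that, for every edge $e=uv$,*

$$\mathbf E(-z_uz_v)\ge\psi(\mu_e),\qquad\text{where }\mu_e:=\frac{1+x_e}2+\frac1r.$$

*Proof.* Give edge $e$ the sign $-1$ if $x_e<0$, and $+1$ otherwise. The sign of a walk is the product of the signs of its edges. By (2.3), every circuit $C$ with $\sum_{e\in C}\lambda_e<1$ is positive. The edges traversed an odd number of times by a closed walk split into circuits. Therefore

$$\text{every closed walk of $\lambda$-length less than $1$ is positive.} \tag{4.1}$$

Choose independently and uniformly $\theta_0\in[7h,8h]$, $\theta\in[h,2h]$, and a linear order of $V$. The nodes $v$ with $d_x(v,S)\le\theta_0$ form the *central cluster*. Every other node $v$ is assigned to the first node of $D_x(v,\theta)$, and nodes assigned to the same node form a cluster.

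Choose a root in each component of the hub. For $v$ in the central cluster, take a shortest path from $v$ to $S$ and continue in $F$ to the root. For any other $v$, take a shortest path to the node to which $v$ is assigned. Let $z_v$ be the sign of this walk times a uniform random sign, chosen independently for each cluster.

Consider an edge $e=uv$, and write $\mu=\mu_e$. If $\mu>h$, then $\psi(\mu)<-1$ and there is nothing to prove. So let $\mu\le h$. Then $e$ is negative and has length $\lambda_e+1/r=\mu$.

We claim that $z_uz_v=-1$ whenever $u$ and $v$ lie in the same cluster. For a noncentral cluster, the two walks and $e$ form a closed walk of length at most $5h$, and (4.1) applies. For the central cluster, the two shortest paths and $e$ form a walk of length at most $17h<1$ between two nodes of $S$. This walk has fewer than $r$ edges, so its ends lie in the same component of the hub. Since $\lambda$ vanishes on $F$, (4.1) applies again. This proves the claim.

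It follows that $\mathbf E(-z_uz_v)$ is the probability that $u$ and $v$ lie in the same cluster. Exactly one of them is central with probability at most $\mu/h=20\mu$.

Suppose that $\theta_0$ is such that neither is central. Then $d_x(u,S)>7h$, so $|D_x(u,3h)|\le M$. The nodes $u$ and $v$ share a cluster if the first node of $D_x(u,\theta+\mu)$ lies in $D_x(u,\theta-\mu)$. Put $g(a):=\log|D_x(u,a)|$. By Jensen's inequality, this event has probability

$$\frac1h\int_h^{2h}e^{g(\theta-\mu)-g(\theta+\mu)}\,d\theta\ \ge\ \exp\left(\frac1h\int_{h-\mu}^{h+\mu}g-\frac1h\int_{2h-\mu}^{2h+\mu}g\right)\ \ge\ M^{-40\mu},$$

since $0\le g\le\log M$ on $[0,3h]$. Hence $\mathbf E(-z_uz_v)\ge(1-20\mu)M^{-40\mu}\ge\psi(\mu)$. □

*Proof of Theorem* 4.1. Apply Lemma 4.2 to a point $x^0$ of value at least $1-\epsilon$. Then $\mathbf E\sum_ew_e\mu_e\le\epsilon+1/r\le2\epsilon$. If no node is heavy, choose $z$ by Lemma 4.3. Otherwise choose $z$ uniformly, so that $\mathbf E(-z_uz_v)=0\ge\psi(\mu_{uv})-1$. By Jensen's inequality,

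$$2\,\mathrm{mc}(G)-1\ge\mathbf E\sum_ew_e\psi(\mu_e)-\epsilon\ge\psi(2\epsilon)-\epsilon=M^{-80\epsilon}-81\epsilon.$$

Finally, $M\le16R/\epsilon^2$ because $r\le2/\epsilon$. □

**4.3. The ratio.** We can now combine the two bounds.

THEOREM 4.4. *There is an absolute constant $R_0$ such that, for $\nu=N_0,N,N',N_+,N'_+,N_*$ and all $n$ and $k\ge0$ with $R:=n/(k+1)\ge R_0$,*

$$\frac12+\frac1{200}\cdot\frac{\log\log R}{\log R}\ \le\ \gamma_\nu(n,k)\ \le\ \frac12+13\cdot\frac{\log\log R}{\log R}.$$

*Proof.* Write $\Lambda:=\log\log R/\log R$; asymptotic notation refers to $R\to\infty$. By (2.2) and Theorem 3.6 with $\epsilon=24\Lambda$,

$$\gamma_\nu(n,k)\le\frac{\frac12+8/\log R}{1-24\Lambda}=\frac12+(12+o(1))\Lambda.$$

For the lower bound, set $\epsilon:=\Lambda/100$ and consider any weighted graph on $n$ nodes. If its relaxation has value less than $1-\epsilon$, the ratio is at least $\frac12+\frac\epsilon2$ because $\mathrm{mc}(G)\ge\frac12$. Otherwise, (2.2) and Theorem 4.1 give

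$$2\,\mathrm{mc}(G)-1\ge(1-o(1))(\log R)^{-4/5}-81\epsilon\ge\epsilon$$

for large $R$. As the relaxation has value at most $1$, the ratio is again at least $\frac12+\frac\epsilon2$. □

## 5. Linear relaxations with variables for the nonedges.

By [14] and [18, Proposition 3.1 and Corollary 3.5], we have $\gamma^\pi_{N_+}(n,1)\ge0.878$. Theorem 4.4 therefore separates the two constructions for the semidefinite operators. We now separate them for the linear ones.

THEOREM 5.1. *Let $G$ be a weighted graph on $n$ nodes, $2\le k\le n$, and $\epsilon>0$. If $\mathrm{val}(N_0^k(G))\ge1-\epsilon$, then*

$$\mathrm{mc}(G)\ge1-17\sqrt{\frac{\epsilon\log n}{\log k}}.$$

*Consequently, for each of the six operators,*

$$\gamma^\pi_\nu(n,k)\ge\frac12+\frac{\log k}{2500\log n}.$$

For $x\in N_0^k(\mathrm{MET}(K_n))$, let $X$ be the symmetric matrix with unit diagonal and off-diagonal entries $x_{uv}$. Then

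$$\text{every principal submatrix of $X$ of order at most $k+1$ is positive semidefinite.} \tag{5.1}$$

Indeed, fix the edges of a star spanning the chosen nodes, with center $c$. The triangle inequalities then force $x_{uv}=x_{cu}x_{cv}$ for its leaves $u,v$. So the submatrix is an average of matrices $zz^T$.

The proof uses only (5.1) and the triangle inequalities. It therefore also applies to Sherali–Adams relaxations with local distributions on $k+1$ nodes.

**5.1. The smallest eigenvalue.** Let $H$ be a graph on some of the $n$ nodes, with no isolated nodes and with positive weights $w$ summing to $1$. Put $\pi_u:=\frac12\sum_vw_{uv}$ and $P_{uv}:=w_{uv}/(2\pi_u)$. Write $-1+\Delta(H)$ for the smallest eigenvalue of $P$. As $P$ has trace $0$, we have $0\le\Delta(H)\le1$.

The next proof follows the idea of O'Donnell and Schramm [22], also used in [17], of averaging local semidefinite inequalities over random walks.

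LEMMA 5.2. *Let $2\le k\le n$ and $\epsilon>0$. If $x\in\mathrm{MET}(K_n)$ satisfies* (5.1) *and has value at least $1-\epsilon$ on $H$, then $\Delta(H)\le36\,\epsilon\log n/\log k$.*

*Proof.* We may assume $\epsilon\le\frac12$. Write $\Delta=\Delta(H)$, and set

$$W:=\tfrac12(I-P),\qquad c_t:=\sum_{u,v}\pi_u(W^t)_{uv}X_{uv}.$$

Then $c_1=\mathrm{val}(x)\ge1-\epsilon$. The matrix $\tilde W$ with entries $\sqrt{\pi_u/\pi_v}\,W_{uv}$ is symmetric, with eigenvalues in $[0,1-\Delta/2]$. By the Cauchy–Schwarz inequality,

$$c_t\le\sum_{u,v}\sqrt{\pi_u\pi_v}\,|(\tilde W^t)_{uv}|\le\big(\mathrm{Tr}\,\tilde W^{2t}\big)^{1/2}\le\sqrt n\,e^{-\Delta t/2}. \tag{5.2}$$

We next show that

$$c_{2t}\ge2c_t-1\qquad\text{and}\qquad\Big(1-\frac1k\Big)c_{2t}\ge c_t^2-\frac1k. \tag{5.3}$$

Let $q_u$ be row $u$ of $W^t$, written as a column, and let $e_v$ denote the unit vectors. Since $\pi_u(W^t)_{uv}$ is symmetric in $u$ and $v$,

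$$c_t=\sum_u\pi_u\,e_u^TXq_u,\qquad c_{2t}=\sum_u\pi_u\,q_u^TXq_u.$$

As $\|q_u\|_1\le1$, there are independent random vectors $\xi_1,\dots,\xi_k$ with mean $q_u$, each taking only the values $0$ and $\pm e_v$. The triangle inequalities and the bounds $|X_{vv'}|\le1$ give

$$\xi_1^TX\xi_2\ge e_u^TX\xi_1+e_u^TX\xi_2-1.$$

Taking expectations and averaging over $u$ with weights $\pi_u$ proves the first inequality in (5.3).

Let $\xi:=\frac1k\sum_i\xi_i$. The vectors $e_u$ and $\xi$ together involve at most $k+1$ nodes. So (5.1) gives $(e_u^TX\xi)^2\le\xi^TX\xi$, and hence

$$(e_u^TXq_u)^2\le\mathbf E\,\xi^TX\xi\le\Big(1-\frac1k\Big)q_u^TXq_u+\frac1k.$$

Averaging over $u$ and using the convexity of the square proves the second inequality.

Let $t_0$ be the power of $2$ with $\frac14<\epsilon t_0\le\frac12$. The first inequality in (5.3) gives $c_{t_0}\ge1-\epsilon t_0\ge\frac12$. Let $j\ge0$ be the largest integer with $4^{2^j}\le2k$. For $i\le j$ we have $1/k\le2\cdot4^{-2^i}$. So the second inequality gives, by induction on $i$,

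$$c_{2^it_0}\ge2\cdot4^{-2^i}\qquad(i=0,\dots,j).$$

Thus $t:=2^jt_0$ satisfies $c_t\ge1/k$. By the maximality of $j$,

$$t>\frac{\log(2k)}{4\epsilon\log16}>\frac{\log k}{12\epsilon}.$$

Now (5.2) gives $\Delta t\le2\log k+\log n\le3\log n$, and the lemma follows. □

**5.2. Proof of Theorem 5.1.** We use Trevisan's inequality and his recursive partitioning [25]. The inequality states that, for every $H$ as above, there is a nonzero $y\in\{0,\pm1\}^{V(H)}$ with

$$\sum_{uv\in E(H)}w_{uv}|y_u+y_v|\le\sqrt{2\Delta(H)}\sum_{uv\in E(H)}w_{uv}(|y_u|+|y_v|). \tag{5.4}$$

Set $\kappa:=\log n/\log k$, and let $x\in N_0^k(\mathrm{MET}(K_n))$ have value at least $1-\epsilon$ on $G$. Let $H_0$ be the graph formed by the edges of positive weight. Given a nonempty $H_i$, take $y^i$ as in (5.4). Delete the support of $y^i$, and then the isolated nodes, to obtain $H_{i+1}$. Continue until no edge remains.

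Let $\omega_i$ be the total original weight of $H_i$. After the weights of $H_i$ are normalized, $x$ has value at least $1-\epsilon/\omega_i$ on $H_i$. By Lemma 5.2, $\Delta(H_i)\le36\kappa\epsilon/\omega_i$.

Multiply the vectors $y^i$ by independent uniform signs. Let $z$ agree with the resulting vectors on their supports, and let $z_v=1$ elsewhere. An edge $uv$ deleted at stage $i$ is uncut with probability $|y^i_u+y^i_v|/2$. By (5.4), the expected uncut weight is at most

$$\sum_i(\omega_i-\omega_{i+1})\sqrt{\frac{72\kappa\epsilon}{\omega_i}}\le\sqrt{72\kappa\epsilon}\int_0^1\frac{d\omega}{\sqrt\omega}\le17\sqrt{\kappa\epsilon}.$$

This proves the first statement.

For the second, take $\epsilon:=1/(1225\kappa)$. If $\mathrm{val}(\nu^k(G))<1-\epsilon$, the ratio is at least $\frac12+\frac\epsilon2$. Otherwise $\mathrm{mc}(G)\ge1-\frac{17}{35}=\frac12+\frac1{70}$. Both bounds are at least $\frac12+1/(2500\kappa)$. □

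Thus the weakest operator in the second construction can beat the strongest operator in the first, on the same graph and with far fewer iterations.

COROLLARY 5.3. *For every $0<\alpha<1$ there is $\delta>0$ such that, for all large $n$, some graph $G$ on $n$ nodes, with equal edge weights, satisfies*

$$\mathrm{val}\big(N_0^{\lceil n^\alpha\rceil}(G)\big)\le1-\frac\alpha{3000},\qquad\mathrm{val}\big(N_*^{\lfloor\delta n\rfloor}(\mathrm{MET}(G))\big)\ge1-\frac\alpha{6000}.$$

*Proof.* Take $G$ from Corollary 3.7 with $\epsilon=\alpha/6000$, so that $\mathrm{mc}(G)<\frac23$. If the first inequality failed, Theorem 5.1 would give $\mathrm{mc}(G)\ge1-17/\sqrt{3000}>\frac23$. □

We do not determine the exact order of $\gamma^\pi_N(n,k)-\frac12$.

## 6. The index of a graph.

The *index* $\eta_\nu(G)$ is the least $k$ with $\nu^k(\mathrm{MET}(G))=\mathrm{CUT}(G)$. The *projected index* $\eta^\pi_\nu(G)$ is the least $k$ with $\nu^k(G)=\mathrm{CUT}(G)$.

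**6.1. Deleting one edge.** For odd $L\ge3$, let $G_L$ be obtained from $K_5$ by replacing each edge by a path with $L$ edges. It has $n=10L-5$ nodes. Let $G_L+e$ be obtained by adding an edge $e$ between two of the five original nodes.

THEOREM 6.1. *For each of the six operators,*

$$\eta_\nu(G_L+e)=\eta^\pi_\nu(G_L)=1\qquad\text{and}\qquad\eta_\nu(G_L)\ge\frac L6>\frac n{60}.$$

*Proof.* Contracting $e$ in $G_L+e$ gives a planar graph. By [18, Theorem 4.3], every point of $\mathrm{MET}(G_L+e)$ with $x_e=\pm1$ therefore lies in $\mathrm{CUT}(G_L+e)$. Fixing $e$ shows that $\eta_\nu(G_L+e)\le1$ and $\eta^\pi_\nu(G_L)\le1$. Neither is $0$, since both graphs have a $K_5$-minor.

Every partition of the five original nodes into two parts leaves at least four pairs unseparated. The odd path joining such a pair contains an uncut edge. Hence

$$\sum_{f\in E(G_L)}\frac{1+x_f}2\ge4$$

is valid for $\mathrm{CUT}(G_L)$. Let $k<L/6$. As $G_L$ has girth $3L$, Corollary 3.2 gives a point of $N_*^k(\mathrm{MET}(G_L))$ at which the left-hand side equals $10L/(3L-3k)<4$. □

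**6.2. The graph $K_7$.** We write an inequality for $\mathrm{CUT}(K_n)$ as $f(z)\ge0$, where $f$ is quadratic, $z_iz_j$ stands for $x_{ij}$, and $z_i^2=1$. Consider

$$\begin{aligned}
f_1&:=(z_1+\dots+z_7)^2-1,\\
f_2&:=(3z_1+z_2+\dots+z_7)^2-1,\\
f_3&:=(2z_1+2z_2+z_3+\dots+z_7)^2-1,\\
f_4&:=(3z_1+2z_2+2z_3+z_4+\dots+z_7)^2-(z_1+z_2+z_3)^2.
\end{aligned}$$

We use the following known facts.

- (a) Up to permutations and sign changes of the $z_i$, which preserve all our relaxations, $\mathrm{CUT}(K_7)$ has eleven facets [16], [11, section 30.6]. Those in the list with no zero coefficient are given by $f_1,\dots,f_4$. The last is a switching of the clique-web inequality $\mathrm{CW}^1_7(3,2,2,-1,-1,-1,-1)$.
- (b) For $n\ge5$, a valid inequality for $\mathrm{CUT}(K_n)$ with a zero coefficient is valid for $N^{n-5}(K_n)$ [18, Corollary 4.5]. Moreover, $\eta_N(K_7)\le3$ [18, Corollary 4.4].
- (c) If, for some $i\ne j$, both substitutions $z_j=\pm z_i$ give inequalities valid for $N^k(K_{n-1})$, then $f\ge0$ is valid for $N^{k+1}(K_n)$ [18, Proposition 4.10].
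- (d) The inequality $f_1\ge0$ is valid for $N_+^2(K_7)$, but not for $N_+(K_7)$ or $N^2(K_7)$. The inequality $f_2\ge0$ is valid for $N^2(K_7)$ [18, Propositions 5.1–5.3].

PROPOSITION 6.2. $\eta_{N_+}(K_7)=2$ *and* $\eta_N(K_7)=3$.

*Proof.* By (a), (b), and (d), it suffices to show that $f_3\ge0$ and $f_4\ge0$ are valid for $N^2(K_7)$. Put $T_{ijl}:=1+x_{ij}+x_{il}+x_{jl}$, which is nonnegative on the metric polytope.

In $f_3$, the substitution $z_2=-z_1$ leaves only five variables, so the result is valid for $N(K_6)$ by (b). The substitution $z_2=z_1$ gives $2\sum_{3\le i<j\le7}T_{1ij}$. Now apply (c).

In $f_4$, the substitution $z_3=-z_2$ again leaves only five variables. After the substitution $z_3=z_2$, the further substitutions $z_4=z_1$ and $z_4=-z_1$ give, respectively,

$$8\sum_{i=5}^7T_{12i}+2T_{567}+4(1+x_{12})\qquad\text{and}\qquad4\sum_{i=5}^7T_{12i}+2\sum_{5\le i<j\le7}T_{2ij}.$$

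Both are nonnegative on $\mathrm{MET}(K_5)$. Applying (c) twice completes the proof. □

## 7. Proof of Proposition 3.5.

Include each pair of the $n$ nodes as an edge independently with probability $d/n$.

For $3\le v\le s$, let $j=j(v)$ be the least integer with $j-v+1>j/(2\ell)$. Then $v\le j\le2v$ and $j-v>v/(2\ell)-1$. A *bad configuration* consists of $v$ nodes and $j(v)$ edges among them. For given $v$, the expected number of bad configurations is at most

$$\Big(\frac{\mathrm en}v\Big)^v\Big(\frac{\mathrm ev^2}{2j}\Big)^j\Big(\frac dn\Big)^j\le(6d^2)^v\Big(\frac vn\Big)^{j-v}\le\frac nv\left(6d^2\Big(\frac vn\Big)^{1/(2\ell)}\right)^v\le\frac nv\,2^{-v}.$$

The sum over $v\ge3$ is at most $n/12$. So, with probability at least $11/12$, there are at most $n$ bad configurations.

Each cut has expected size at most $dn/4$. By Chernoff's bound, all cuts have at most $dn/4+n\sqrt d$ edges with probability at least $1-2^n\mathrm e^{-4n/3}$. Likewise, the graph has at least $d(n-1)/2-n\sqrt d$ edges with probability at least $1-\mathrm e^{-n}$.

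Choose a graph with all three properties, and delete one edge from each bad configuration. The resulting graph $G$ has $m$ edges, where

$$m\ge\frac{dn}2-2n\sqrt d\ge\frac{dn}4\ge n.$$

Every cut of $G$ has at most $m/2+2n\sqrt d$ edges. Hence $\mathrm{mc}(G)\le\frac12+8/\sqrt d$.

Suppose that some set $F$ of at most $s$ edges of $G$ has $\beta(F)>|F|/(2\ell)$. Then the same holds for one of its connected components. If this component has $v$ nodes, then $3\le v\le s$ and the component has at least $j(v)$ edges. It therefore contains a bad configuration, which is impossible. Thus $G$ is $(\ell,s)$-sparse. □
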